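\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Counting maximum likelihood estimates of correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Gaussian likelihood of an $n\times n$ correlation matrix can have two global maxima when $n=2$ and four when $n=3$. We ask how this number grows with $n$. The growth is faster than exponential: the largest finite number of maximum likelihood estimates lies between $n^{n/4-o(n)}$ and $(16n)^n$, and the same bounds hold for strict local maxima. The lower bound is obtained with data whose sample variances are arbitrarily close to one. We also show that there can be $n^{n-o(n)}$ nondegenerate positive definite critical points, which is the optimal exponent, and that for $n\geq 6$ there can be a whole circle of estimates.
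\end{abstract}

\section{Introduction}

When the variances of a Gaussian vector are known, estimating its covariance matrix amounts to estimating a correlation matrix. Only $n$ linear equations separate this model from the unconstrained one, where the likelihood has a single critical point. These equations are enough to destroy uniqueness, and the maximum likelihood estimate (MLE) is in general a set of matrices. This paper is about how large that set can be.

In dimension two the likelihood equation is a cubic and there are at most two maxima; see \cite[Example~18.3]{KS} and \cite[Section~2.1]{SWY}. Am\'endola and Zwiernik \cite{AZ} described this case completely and extended the analysis to the equicorrelation model. For $3\times 3$ matrices and data $S=tI_3$ with $t<1/2$, they found fifteen positive definite critical points, four of which are MLEs. Alexandr and Ho\c{s}ten \cite{AH} studied the logarithmic Voronoi cell of a correlation matrix, that is, the set of data for which it is an MLE. In their language, we ask how many cells can share a point. For linear covariance models, Sturmfels, Timme and Zwiernik \cite{STZ} counted local maxima numerically and reported a $5\times5$ instance with four positive definite ones. Zwiernik, Uhler and Richards \cite{ZUR} showed that, for samples that are large compared with $n$, the MLE is very likely to lie in a region where the log-likelihood is strictly concave. We know of no earlier result on the rate at which the number of maxima can grow in the correlation model.

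The small cases suggest an answer. For diagonal data the likelihood does not change when variables change sign. This gives a group of order $2^{n-1}$, and the two and the four estimates above are orbits of this group. We show that $2^{n-1}$ is far too small. If $\mu(n)$ is the largest finite number of MLEs over all positive definite data, then
\[
\Big(\frac{c\,n}{\log n}\Big)^{n/4}\;\leq\;\mu(n)\;\leq\;(16n)^n
\]
for an absolute constant $c>0$ (Corollary~\ref{cor:main}). Thus $\log\mu(n)$ has order $n\log n$; we do not determine the leading constant. The lower bound comes from data with an exactly known number of MLEs (Theorem~\ref{th:lower}). Their sample variances can be taken as close to one as we wish, although the critical point is unique when they all equal one. The upper bound counts all positive definite critical points (Theorem~\ref{th:upper}), and for that count its exponent is sharp (Proposition~\ref{prop:manycritical}). The word ``finite'' cannot be dropped from the definition of $\mu(n)$ (Proposition~\ref{prop:circle}).

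Section~\ref{sec:loss} collects the facts about the likelihood that we need, together with a perturbation lemma. In Section~\ref{sec:spheres} we build an optimization problem with many solutions on a product of spheres. In Section~\ref{sec:corr} we realize it as a limit of correlation models and prove the upper bound. Section~\ref{sec:further} contains the example with infinitely many estimates and some questions.

\section{The entropy loss}\label{sec:loss}

Let $\S^n$ be the space of real symmetric $n\times n$ matrices with inner product $\<A,B\>=\tr(AB)$, and let $\S^n_+$ be the cone of positive definite matrices. The \emph{correlation model} $\cC_n$ consists of all $\Sigma\in\S^n_+$ with unit diagonal. For data $S\in\S^n_+$ put
\[
\ell_S(\Sigma)\;=\;\log\det\Sigma+\<S,\Sigma^{-1}\>.
\]
Up to an additive constant this is the entropy loss of \cite{AZ}. Its global minimizers on $\cC_n$ are the MLEs. If $\gamma_1,\ldots,\gamma_n$ are the eigenvalues of $\Sigma^{-1}S$, then $\ell_S(\Sigma)=\log\det S+\sum_i(\gamma_i-\log\gamma_i)$. Hence the sublevel sets of $\ell_S$ in $\S^n_+$ are compact and an MLE always exists.

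With $K=\Sigma^{-1}$, the first two derivatives in a direction $U\in\S^n$ are
\begin{equation}\label{eq:derivatives}
\nabla_U\ell_S=\<K-KSK,U\>,\qquad \nabla_U\nabla_U\ell_S=\<KUKUK,\,2S-\Sigma\>.
\end{equation}
We call a critical point \emph{nondegenerate} if the Hessian there is nonsingular. On the whole cone $\S^n_+$ the only critical point is $\Sigma=S$, a nondegenerate minimum with value $\log\det S+n$. On $\cC_n$, a matrix $\Sigma$ is critical if and only if
\begin{equation}\label{eq:critical}
S\;=\;\Sigma-\Sigma\Lambda\Sigma\qquad\mbox{for some }\Lambda=\diag(\lambda_1,\ldots,\lambda_n).
\end{equation}

\begin{rem}\label{rem:unit}
If $S$ has unit diagonal, the diagonal of \eqref{eq:critical} reads $(\Sigma\circ\Sigma)\lambda=0$, where $\circ$ is the entrywise product. By the Schur product theorem $\lambda=0$. So $\Sigma=S$ is the only critical point in $\cC_n$.
\end{rem}

We often split the variables into two groups and regress the second on the first. Every $\Sigma\in\S^{p+m}_+$ can be written uniquely as
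\[
\Sigma=\begin{bmatrix}\Sigma_0&\Sigma_0B^T\\ B\Sigma_0&\Omega+B\Sigma_0B^T\end{bmatrix},\qquad(\Sigma_0,B,\Omega)\in\S^p_+\times\RR^{m\times p}\times\S^m_+.
\]
We call $(\Sigma_0,B,\Omega)$ the \emph{regression coordinates} of $\Sigma$. If $S$ has coordinates $(S_0,B_S,\Omega_S)$, block inversion gives the standard formula
\begin{equation}\label{eq:regression}
\ell_S(\Sigma)\;=\;\ell_{S_0}(\Sigma_0)+\log\det\Omega+\big\<\Omega^{-1},\;\Omega_S+(B-B_S)S_0(B-B_S)^T\big\>.
\end{equation}

Our construction passes through several limits. A perturbation usually breaks ties between minimizers, and we prevent this by keeping a symmetry throughout.

\begin{dfn}
Let a finite group act smoothly on a manifold $\cX$. Let $f:\cX\to\RR$ and $g:\cX\to\RR^d$ be smooth, with $f$ and $Z=\{g=0\}$ invariant. We say that $f$ has a \emph{minimal orbit of size $N$} on $Z$ if its global minimizers on $Z$ form a single orbit with $N$ elements, and at each of them $g$ is a submersion and $f|_Z$ has positive definite Hessian. We allow $d=0$, in which case $Z=\cX$.
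\end{dfn}

\begin{lemma}\label{lem:perturb}
For $\tau\in[0,\tau_0]$ let $f_\tau$, $g_\tau$, $Z_\tau$ be as above, with $f_\tau(x)$ and $g_\tau(x)$ smooth in $(x,\tau)$. Suppose that $f_0$ has a minimal orbit of size $N$ on $Z_0$, and that
\[
\{(x,\tau):\;x\in Z_\tau,\;f_\tau(x)\leq c\}
\]
is compact for some $c>\min_{Z_0}f_0$. Then $f_\tau$ has a minimal orbit of size $N$ on $Z_\tau$ for all small $\tau>0$.
\end{lemma}
\begin{proof}
Let $x_1,\ldots,x_N$ be the minimizers for $\tau=0$. By the implicit function theorem, near $x_i$ the sets $Z_\tau$ are parametrized by a fixed ball, smoothly in $\tau$. If the ball and $\tau$ are small, then in these coordinates $f_\tau$ has positive definite Hessian and exactly one critical point $x_i(\tau)$, which tends to $x_i$. In particular $\limsup_{\tau\to0}\inf_{Z_\tau}f_\tau\leq\min_{Z_0}f_0$. By compactness, global minimizers exist for small $\tau$, and as $\tau\to0$ they accumulate only at $x_1,\ldots,x_N$. So for small $\tau$ they are among the $x_i(\tau)$. Suppose that $x_i(\tau)$ is one of them, and let $\pi$ be a group element with $\pi x_i=x_j$. Then $\pi x_i(\tau)$ is a global minimizer close to $x_j$, so it equals $x_j(\tau)$.
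\end{proof}

\section{Products of spheres}\label{sec:spheres}

Let $\cP_{m,r}$ be the set of $m\times r$ matrices $X$ whose rows $x_1,\ldots,x_m$ are unit vectors. To see why this set is relevant, suppose that $\Sigma_0=I_r$ in \eqref{eq:regression} and that the residual covariance $\Omega$ is very small. The unit diagonal then forces $B$ to be close to $\cP_{m,r}$, and minimizing over $\Omega$ leaves a function of the form
\begin{equation}\label{eq:h}
h(X)\;=\;\log\det\big(R+(X-C)\Gamma(X-C)^T\big),\qquad X\in\cP_{m,r},
\end{equation}
with $R\in\S^m_+$, $\Gamma\in\S^r_+$ and $C\in\RR^{m\times r}$. We make this precise in Section~\ref{sec:corr}. Here we show that $h$ can have about $r^{m/2}$ global minimizers.

For small $\Gamma$ the function $h$ is essentially quadratic. On a single sphere a quadratic function has at most one local minimizer that is not global, whatever the dimension \cite{Mar}. On two spheres we shall obtain $r$ minimizers, by using the second sphere to produce a term of degree six.

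\subsection{A sextic with many minima}

Song, Xia and Liu \cite{SXL} showed that a quadratic function plus a suitably designed function of $\|w\|^2$ can have any number of local minimizers. We need a different statement, in which the function of $\|w\|^2$ is a cubic, the dimension grows, and all the minimizers are global. The proof uses the monotone phase argument from the classical Hermite--Biehler theorem.

\begin{lemma}\label{lem:sextic}
For every $r\geq2$ there are $\alpha,\kappa\in\RR$ and positive numbers $g_j,c_j$ such that
\[
P(w)\;=\;\tfrac13\big(\|w\|^2-\alpha\big)^3+\sum_{j=1}^{r-1}\big(g_jw_j^2-2c_jw_j\big)+\kappa
\]
is nonnegative on $\RR^{r-1}$ and has exactly $r$ zeros. These zeros are nondegenerate minimizers and they are affinely independent.
\end{lemma}
\begin{proof}
Choose $0<\xi_1<\cdots<\xi_r$ and define $\beta$ by $1/\beta=\sum_i2/\xi_i$, so that $0<\beta<\xi_1$. The polynomial $D(\xi)=(\xi+\beta)\prod_i(\xi-\xi_i)^2$ satisfies $D'(0)=0$. Therefore
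\[
D(\xi)\;=\;E(\xi^2)+\xi^3F(\xi^2),
\]
where $\deg E\leq r$ and $F$ is monic of degree $r-1$. For $y\geq0$ we have $D(\mathrm iy)=|D(\mathrm iy)|\,e^{-\mathrm i\varphi(y)}$ with $\varphi(y)=2\sum_i\arctan(y/\xi_i)-\arctan(y/\beta)$. Taking real and imaginary parts,
\begin{equation}\label{eq:phase}
E(-y^2)=|D(\mathrm iy)|\cos\varphi(y),\qquad y^3F(-y^2)=|D(\mathrm iy)|\sin\varphi(y).
\end{equation}
For $y>0$,
\[
\varphi'(y)\;=\;\sum_{i=1}^r\frac{2}{\xi_i}\left(\frac1{1+y^2/\xi_i^2}-\frac1{1+y^2/\beta^2}\right)\;>\;0,
\]
so $\varphi$ increases from $0$ to $(r-\frac12)\pi$. Define $y_j$ by $\varphi(y_j)=j\pi$ for $j=1,\ldots,r-1$ and put $g_j=y_j^2$. Then $F(s)=\prod_j(s+g_j)$. Differentiating the second identity in \eqref{eq:phase} at $y_j$ gives $-2y_j^4F'(-g_j)=E(-g_j)\varphi'(y_j)$, so every residue of $E/F$ is negative. The partial fraction expansion of $E/F$ now yields $\alpha,\kappa\in\RR$ and $c_j>0$ with
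\[
\Psi(\xi)\;:=\;\frac23\,\frac{D(\xi)}{F(\xi^2)}\;=\;\frac23\xi^3-\alpha\xi^2+\kappa-\sum_{j=1}^{r-1}\frac{c_j^2}{g_j+\xi^2}.
\]
On $[0,\infty)$ the function $\Psi$ is positive, except for double zeros at $\xi_1,\ldots,\xi_r$.

Use these constants in $P$ and put $\omega_j(\xi)=c_j/(g_j+\xi^2)$. Completing squares gives
\begin{equation}\label{eq:squares}
P(w)\;=\;\Psi(\xi)+\sum_{j=1}^{r-1}(g_j+\xi^2)\big(w_j-\omega_j(\xi)\big)^2,\qquad\mbox{where }\xi=\alpha-\|w\|^2.
\end{equation}
If $\xi\leq0$, the definition of $P$ shows that $P(w)\geq\kappa-\sum_jc_j^2/g_j=\Psi(0)>0$. If $\xi>0$, then \eqref{eq:squares} shows that $P(w)\geq0$, and that equality requires $w=\omega(\xi_i)$ for some $i$. Conversely, $\Psi'(\xi)=2\xi(\xi-\alpha+\|\omega(\xi)\|^2)$ vanishes at $\xi_i$. So $\alpha-\|\omega(\xi_i)\|^2=\xi_i$ and $\omega(\xi_i)$ is a zero of $P$.

By \eqref{eq:squares}, the second derivative of $P$ at this zero in a direction $\dot w$ is
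\[
\Psi''(\xi_i)\,\dot\xi^2+2\sum_j(g_j+\xi_i^2)\big(\dot w_j-\omega_j'(\xi_i)\dot\xi\big)^2,\qquad\dot\xi=-2\,\omega(\xi_i)^T\dot w.
\]
Since $\Psi''(\xi_i)>0$, it is positive unless $\dot w=0$. Finally, suppose that an affine function $b_0+\sum_jb_jw_j$ vanishes at all $r$ zeros. Then $F(s)\big(b_0+\sum_jb_jc_j/(s+g_j)\big)$ is a polynomial of degree at most $r-1$ with the $r$ roots $\xi_i^2$. It is therefore zero, and so are $b_0,\ldots,b_{r-1}$.
\end{proof}

For instance, $r=2$ and $(\xi_1,\xi_2)=(1,2)$ give $P(w)=\frac13(w^2-\frac{34}9)^3+11w^2-40w+\frac{328}9$, with zeros $\frac53$ and $\frac43$.

\subsection{Pairs of unit vectors}

Write vectors in $\RR^r=\RR\times\RR^{r-1}$ as $v=(v^0,\bar v)$ and let $e=(1,0)$. For unit vectors $u,v$ put
\[
t=1-v^0,\qquad s=\|v+e\|=\sqrt{4-2t},\qquad\nu=(v+e)/s,
\]
where $\nu$ is any unit vector if $s=0$. Consider the quadratic function
\[
Q(u,v)\;=\;\|2u-v-e\|^2-\tfrac14t^2.
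\]
We have $\|2u-s\nu\|^2=(2-s)^2+2s\|u-\nu\|^2$ and $2t=(2-s)(2+s)$. It follows that
\begin{equation}\label{eq:Q}
Q(u,v)\;=\;\frac{6+s}{2(2+s)^3}\,t^3+2s\|u-\nu\|^2.
\end{equation}
The coefficient of $t^3$ decreases on $0\leq s\leq2$ and equals $\frac1{16}$ at $s=2$. Near $v=e$ we have $t\sim\frac12\|\bar v\|^2$, so minimizing over $u$ leaves a term of degree six in $\bar v$. The other terms of the sextic can be added by hand. We then take many pairs $(u,v)$ and couple them, so that each zero of the sextic has to be used equally often.

\begin{prop}\label{prop:spheres}
Let $r\geq2$, $q\geq1$, $k=qr$ and $m\geq2k$. Group the first $2k$ rows of $X\in\cP_{m,r}$ into $k$ pairs, and let $\cS_k$ be the group of $m\times m$ permutation matrices that permute these pairs. There are $R$, $\Gamma$, $C$, with $\Pi R\Pi^T=R$ and $\Pi C=C$ for all $\Pi\in\cS_k$, such that the function $h$ in \eqref{eq:h} has a minimal orbit of size $N=k!/(q!)^r$.
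\end{prop}
\begin{proof}
\emph{Step 1: a quadratic function.} Expand the sextic of Lemma~\ref{lem:sextic} as
\[
P(w)=\tfrac13\|w\|^6-\alpha\|w\|^4+w^TGw-2c^Tw+\kappa',\qquad G=\diag(g_j+\alpha^2),
\]
and let $w^*$ be $q$ times the sum of its zeros. Denote the pairs of rows by $(u_j,v_j)$. For $\tau>0$ define
\begin{align*}
Q_\tau(u,v)&=\tfrac{128}3\,Q(u,v)-4\alpha\tau^2t^2+\tau^4\,\bar v^TG\bar v-2\tau^5c^T\bar v+\tau^6\kappa',\\
H_\tau&=\sum_{j=1}^kQ_\tau(u_j,v_j)+\tau^4\,\Big\|\sum_{j=1}^k(v_j-e)-\tau\,(0,w^*)\Big\|^2.
\end{align*}
Near the point where all $u_j$ and $v_j$ equal $e$, introduce coordinates $w_j,z_j\in\RR^{r-1}$ by
\[
\bar v_j=\tau w_j,\qquad\bar u_j=\bar\nu_j+\tau^3z_j.
\]
We have
\[
\frac{t_j}{\tau^2}=\frac{\|w_j\|^2}{1+\sqrt{1-\tau^2\|w_j\|^2}},\qquad
\frac{u_j-\nu_j}{\tau^3}=\Big(-\frac{z_j^T(\bar u_j+\bar\nu_j)}{u_j^0+\nu_j^0},\;z_j\Big).
\]
On bounded sets of $(w,z)$ these expressions extend smoothly to $\tau=0$, with values $\frac12\|w_j\|^2$ and $(0,z_j)$. By \eqref{eq:Q}, the function $f_\tau=\tau^{-6}H_\tau$ also extends smoothly, and
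\[
f_0(w,z)\;=\;\sum_{j=1}^k\Big(P(w_j)+\tfrac{512}3\|z_j\|^2\Big)+\Big\|\sum_{j=1}^kw_j-w^*\Big\|^2.
\]
This function is nonnegative. It vanishes if and only if $z=0$, each $w_j$ is a zero of $P$, and $\sum_jw_j=w^*$. By affine independence, the last condition says that each zero occurs exactly $q$ times. At these points the first sum has positive definite Hessian and the last term is convex. So $f_0$ has a minimal orbit of size $N$.

We must also rule out minimizers far from this region. By \eqref{eq:Q}, the bound $\|\bar v\|^2\leq2t$ and Young's inequality, there is a constant $c_0$ such that
\[
Q_\tau(u,v)\;\geq\;t^3+s\|u-\nu\|^2-c_0\tau^6
\]
for all unit vectors $u,v$ and all $\tau>0$. For small $\tau$, the inequality $H_\tau\leq\tau^6$ therefore forces $t_j=O(\tau^2)$ and then $\|u_j-\nu_j\|=O(\tau^3)$. Every such point is covered by our coordinates, with $(w,z)$ in a closed ball that does not depend on $\tau$. Apply Lemma~\ref{lem:perturb} on a larger open ball centered at the origin, with level $c=1$. It shows that, for small $\tau$, the function $H_\tau$ has a minimal orbit of size $N$ on all of $\cP_{2k,r}$. Fix such a $\tau$. Then $H=H_\tau-\sum_{l>2k}e^Tx_l$ has a minimal orbit of size $N$ on $\cP_{m,r}$.

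\smallskip
\emph{Step 2: the form \eqref{eq:h}.} Apart from affine terms, $H$ consists of inner products of rows and of one quadratic form, $G_1=\diag(-\frac{32}3-4\alpha\tau^2,\;\tau^4G)$, applied to each $v_j$. Thus, up to a constant,
\[
H(X)=\tr(\Delta XG_1X^T)+\tr(JXX^T)-2\tr(C_0X^T).
\]
Here $\Delta$ is the diagonal $0/1$ matrix that marks the rows $v_j$, the matrix $J$ is symmetric, and $\Delta,J,C_0$ are $\cS_k$-invariant. For small $\sigma>0$ the matrices
\[
T=\Delta+\sigma I_m+\sigma^2J,\qquad\Gamma_1=G_1+\sigma^{-2}I_r
\]
are positive definite. Put $C=T^{-1}C_0\Gamma_1^{-1}$ and $V(X)=(X-C)\Gamma_1(X-C)^T$. Since $\tr((\Delta+\sigma I_m)XX^T)$ is constant on $\cP_{m,r}$, we get
\[
\tr(TV(X))\;=\;H(X)+\sigma\tr(XG_1X^T)+\sigma^2\tr(JXG_1X^T)
\]
up to a term that depends only on $\sigma$. As $\cP_{m,r}$ is compact, Lemma~\ref{lem:perturb} lets us fix $\sigma$ so that $\tr(TV(X))$ has a minimal orbit of size $N$. Next, $\eta^{-1}\log\det(I_m+\eta TV(X))$ extends smoothly to $\eta=0$ with value $\tr(TV(X))$. By the same lemma it has a minimal orbit of size $N$ for small $\eta>0$. It remains to take $R=T^{-1}$ and $\Gamma=\eta\Gamma_1$, since then $h(X)=\log\det R+\log\det(I_m+\eta TV(X))$.
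\end{proof}

\section{The correlation model}\label{sec:corr}

\subsection{Many global maxima}

To derive \eqref{eq:h} we assumed that $\Sigma_0$ is the identity, whereas the correlation model fixes only variances. However, a covariance can be fixed by prescribing the variance of a sum of two variables. This leads to the models
\[
M(a_1,\ldots,a_n)\;=\;\{\Sigma\in\S^p_+:\;a_i^T\Sigma a_i=1\mbox{ for }i=1,\ldots,n\},\qquad a_i\in\RR^p,
\]
with $n\geq p$. Suppose that $n=p$ and that the matrix $A$ with rows $a_i^T$ is invertible. Then $\Sigma\mapsto A\Sigma A^T$ maps this model onto $\cC_n$, and
\begin{equation}\label{eq:congruence}
\ell_{ASA^T}(A\Sigma A^T)\;=\;\ell_S(\Sigma)+2\log|\det A|.
\end{equation}
The next lemma treats $n>p$ as a limit of this case.

\begin{lemma}\label{lem:dependent}
Let $a_1,\ldots,a_p$ be a basis of $\RR^p$ and let $a_1a_1^T,\ldots,a_na_n^T$ be linearly independent. Consider a group of $p\times p$ permutation matrices that permutes $a_1,\ldots,a_p$ and fixes each of $a_{p+1},\ldots,a_n$. Let it act on $\S^p_+$ by congruence, and let $S_0\in\S^p_+$ be invariant. If $\ell_{S_0}$ has a minimal orbit of size $N$ on $M(a_1,\ldots,a_n)$, then there are $S\in\S^n_+$, arbitrarily close to the matrix $(a_i^TS_0a_j)_{i,j}$, with exactly $N$ MLEs in $\cC_n$, all nondegenerate.
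\end{lemma}
\begin{proof}
In $\RR^p\times\RR^{n-p}$ put $a_i^\delta=(a_i,0)$ for $i\leq p$ and $a_i^\delta=(a_i,\delta e_{i-p})$ for $i>p$, where the $e_j$ are the standard basis vectors. Let $Z_\delta=M(a_1^\delta,\ldots,a_n^\delta)$ and $\tilde S=\diag(S_0,I_{n-p})$. Both are invariant when the group acts trivially on $\RR^{n-p}$. In regression coordinates, $Z_0$ is given by $\Sigma_0\in M(a_1,\ldots,a_n)$, and \eqref{eq:regression} becomes
\begin{equation}\label{eq:split}
\ell_{\tilde S}(\Sigma)\;=\;\ell_{S_0}(\Sigma_0)+\ell_{I}(\Omega)+\<\Omega^{-1},BS_0B^T\>.
\end{equation}
The sum of the last two terms has the unique minimizer $(B,\Omega)=(0,I)$, which is nondegenerate. The linear equations defining $Z_0$ are independent. So $\ell_{\tilde S}$ has a minimal orbit of size $N$ on $Z_0$. Its sublevel sets are compact, and by Lemma~\ref{lem:perturb} it also has such an orbit on $Z_\delta$ for small $\delta>0$. The matrix $A_\delta$ with rows $(a_i^\delta)^T$ is then invertible. By \eqref{eq:congruence} we can take $S=A_\delta\tilde SA_\delta^T$, which tends to $(a_i^TS_0a_j)_{i,j}$ as $\delta\to0$.
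\end{proof}

We can now prove the main result. The vectors that pin down $\Sigma_0$ in the proof are of the kind used to construct extreme points of the set of correlation matrices; see \cite{GPW,LT}.

\begin{thm}\label{th:lower}
Let $r\geq2$, $q\geq1$ and $n\geq2qr+\binom{r+2}2$. For every $\varepsilon>0$ there is $S\in\S^n_+$, with $|S_{ij}-1|<\varepsilon$ for all $i,j$, that has exactly
\[
N\;=\;\frac{(qr)!}{(q!)^r}
\]
maximum likelihood estimates in $\cC_n$. All of them are nondegenerate.
\end{thm}
\begin{proof}
Put $m=n-\binom{r+2}2$ and $k=qr$, and take $R,\Gamma,C$ from Proposition~\ref{prop:spheres}. We work in $\RR^p=\RR^{r+1}\times\RR^m$, with $\cS_k$ acting on the second factor.

Choose a basis $b_0,\ldots,b_r$ of $\RR^{r+1}$ consisting of unit vectors, and a number $L>0$. Let $a_1,\ldots,a_p$ be the vectors $(b_i,0)$ together with the vectors $(0,e_l)/\sqrt{1+L^2}$ for $l=1,\ldots,m$. Let $a_{p+1},\ldots,a_n$ be the vectors $(b_i+b_j,0)/\|b_i+b_j\|$ for $i<j$. The matrices $b_ib_i^T$ and $(b_i+b_j)(b_i+b_j)^T$ form a basis of $\S^{r+1}$. Hence the $a_i$ satisfy the assumptions of Lemma~\ref{lem:dependent}, and in regression coordinates $M=M(a_1,\ldots,a_n)$ is given by
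\[
\Sigma_0=I_{r+1},\qquad(\Omega+BB^T)_{ll}=1+L^2\quad(l=1,\ldots,m).
\]

Let $\one\in\RR^m$ be the vector of ones. For $\tau>0$ let $S^\tau\in\S^p_+$ be the invariant matrix with regression coordinates
\[
\big(\diag(1,\tau^2\Gamma),\;\;[\,L\one\;\;C\,],\;\;\tau^2R\big).
\]
As $\tau\to0$ it tends to $yy^T$, where $y=(e_1,L\one)$. Fix $L$ so large, and the $b_i$ so close to $e_1$, that $|(a_i^Ty)(a_j^Ty)-1|<\varepsilon$ for all $i,j$. Then $|a_i^TS^\tau a_j-1|<\varepsilon$ for small $\tau$.

On $M$ substitute $B=[\,L\one+\tau\zeta\;\;X\,]$ and $\Omega=\tau^2\Xi$, with $\zeta\in\RR^m$, $X\in\RR^{m\times r}$ and $\Xi\in\S^m_+$. Write $W(X)=R+(X-C)\Gamma(X-C)^T$. By \eqref{eq:regression}, up to a term that depends only on $\tau$, the loss $\ell_{S^\tau}$ equals
\[
f(\zeta,X,\Xi)\;=\;\log\det\Xi+\<\Xi^{-1},\,W(X)+\zeta\zeta^T\>.
\]
The constraints become
\begin{equation}\label{eq:constraints}
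(L+\tau\zeta_l)^2+\|x_l\|^2+\tau^2\Xi_{ll}\;=\;1+L^2\qquad(l=1,\ldots,m).
\end{equation}
The function $f$ does not depend on $\tau$. Its sublevel sets are compact because, up to a constant, it is the restriction of $\ell_{S^1}$ to the closed set $\{\Sigma_0=I_{r+1}\}$. For $\tau=0$ the equations \eqref{eq:constraints} say that $X\in\cP_{m,r}$, and their differentials are independent. Moreover,
\[
f\;=\;\big(h(X)+m\big)+\big(\ell_{W(X)}(\Xi)-\ell_{W(X)}(W(X))\big)+\zeta^T\Xi^{-1}\zeta,
\]
and the last two summands are nonnegative. So for $\tau=0$ the minimizers are the points $(0,X,W(X))$ where $X$ minimizes $h$. Each of the three summands is minimal at such a point, so each has a positive semidefinite Hessian there. A tangent vector on which all three Hessians vanish has $\dot X=0$ by the first, then $\dot\Xi=0$ by the second, and $\dot\zeta=0$ by the third. Thus $f$ has a minimal orbit of size $N$ for $\tau=0$.

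By Lemma~\ref{lem:perturb}, $\ell_{S^\tau}$ has a minimal orbit of size $N$ on $M$ for small $\tau>0$. Lemma~\ref{lem:dependent}, applied to $S^\tau$, finishes the proof.
\end{proof}

For example, $r=10$ and $q=20$ give $n=466$ and more than $2^{630}$ estimates. Note also the contrast with Remark~\ref{rem:unit}. For large $n$, no condition of the form $|S_{ii}-1|<\varepsilon$ guarantees uniqueness, even if $\varepsilon$ is allowed to depend on $n$.

\subsection{The number of critical points}

The system \eqref{eq:critical} has $\binom{n+1}2$ unknowns, so B\'ezout's theorem applied directly gives a bound that is exponential in $n^2$. We first reduce the number of unknowns to $2n$. We then use the following fact: any family of polynomials on $\CC^n\times\CC^n$, of degree at most $d_1$ in the first group of variables and at most $d_2$ in the second, has at most $\binom{2n}nd_1^nd_2^n$ isolated common zeros. Indeed, this number is the degree of the corresponding Segre--Veronese variety, and a linear section of a projective variety has no more irreducible components than the degree of that variety \cite[Example~12.3.1]{Ful}.

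\begin{thm}\label{th:upper}
For almost every $S\in\S^n_+$, the loss $\ell_S$ has at most $(16n)^n$ critical points in $\cC_n$. For every $S\in\S^n_+$, it has at most $(16n)^n$ strict local minimizers and at most $(16n)^n$ nondegenerate critical points in $\cC_n$.
\end{thm}
\begin{proof}
Consider the polynomial map $\Phi(\Sigma,\Lambda)=\Sigma-\Sigma\Lambda\Sigma$, where $\Sigma\in\S^n$ has unit diagonal and $\Lambda$ is diagonal. Its source and its target $\S^n$ have the same dimension. The pairs for which $\Lambda$ is singular or $\Lambda\Phi(\Sigma,\Lambda)$ has a repeated eigenvalue form an algebraic set. This set omits $(I_n,\diag(1,\ldots,n))$, so it has measure zero, and so does its image. By Sard's theorem, almost every $S$ is a regular value of $\Phi$ outside that image. Fix such an $S$.

Let $(\Sigma,\Lambda)$ solve \eqref{eq:critical} and put $Y=\Lambda\Sigma$. Then
\begin{equation}\label{eq:Y}
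Y-Y^2=\Lambda S,\qquad Y_{ii}=\lambda_i\quad(i=1,\ldots,n).
\end{equation}
Thus $Y$ commutes with $\Lambda S$, which has distinct eigenvalues. Hence $Y=\sum_{j=0}^{n-1}y_j(\Lambda S)^j$ for a unique $y\in\CC^n$. With this substitution, \eqref{eq:Y} is a system in $(\lambda,y)\in\CC^n\times\CC^n$ of degree at most $2n$ in $\lambda$ and at most $2$ in $y$. Different critical points give different solutions, because $\Sigma=\Lambda^{-1}Y$.

These solutions are isolated. To see this, let $(\lambda',y')$ be a complex solution close to $(\lambda,y)$, with matrices $\Lambda'$ and $Y'$. Each matrix $(\Lambda')^{-1}(\Lambda'S)^j$ is symmetric, so $\Sigma'=(\Lambda')^{-1}Y'$ is symmetric. By \eqref{eq:Y} it has unit diagonal and $\Phi(\Sigma',\Lambda')=S$. The Jacobian of $\Phi$ at $(\Sigma,\Lambda)$ is invertible, so $\Phi$ is injective on a complex neighborhood of this point. Therefore $(\Sigma',\Lambda')=(\Sigma,\Lambda)$ and then $y'=y$. The number of critical points is consequently at most $\binom{2n}n(2n)^n2^n\leq(16n)^n$.

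Now let $S$ be arbitrary and take finitely many strict local minimizers. Surround them by disjoint closed balls in $\cC_n$ such that $\ell_S$ is larger on each boundary than at the center. These inequalities persist for data near $S$, so each ball then contains a critical point. Any finite set of nondegenerate critical points also persists, by the implicit function theorem. In both cases the first statement gives the bound.
\end{proof}

\begin{cor}\label{cor:main}
There is a constant $c>0$ such that $(cn/\log n)^{n/4}\leq\mu(n)\leq(16n)^n$ for all $n\geq2$. The same bounds hold for the largest number of strict local maxima of the likelihood on $\cC_n$.
\end{cor}
\begin{proof}
If there are finitely many MLEs, each is a strict local maximum. So the upper bounds follow from Theorem~\ref{th:upper}, and it is enough to prove the lower bound for $\mu(n)$ with $n$ large. In Theorem~\ref{th:lower} take $r=\lfloor\sqrt{n/\log n}\rfloor$ and $q$ as large as possible. Then $k=qr=n/2-O(n/\log n)$. The number $N$ is the largest of at most $(k+1)^r$ multinomial coefficients whose sum is $r^k$. Hence
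\[
\log\mu(n)\;\geq\;k\log r-r\log(k+1)\;=\;\frac n4\log\frac n{\log n}-O(n).\qedhere
\]
\end{proof}

The gap between the two exponents cannot be closed by a better count of the critical points.

\begin{prop}\label{prop:manycritical}
For $2\leq r<n$ there is a diagonal $S\in\S^n_+$ such that $\ell_S$ has at least $(2r)^{n-r}$ nondegenerate critical points in $\cC_n$. In particular, the largest number of nondegenerate critical points in $\cC_n$ is $n^{n+o(n)}$.
\end{prop}
\begin{proof}
Let $m=n-r$, $\Gamma=\diag(1,\ldots,r)$ and $S=\tau^2\diag(\eta\Gamma,I_m)$. In regression coordinates put $B=X\Sigma_0^{-1/2}$ and $\Omega=\tau^2\Xi$. The model is given by $\Sigma_0\in\cC_r$ and $\|x_l\|^2+\tau^2\Xi_{ll}=1$. Up to a constant, the loss is
\[
\log\det\Sigma_0+\tau^2\eta\<\Gamma,\Sigma_0^{-1}\>+\log\det\Xi+\<\Xi^{-1},I_m+\eta B\Gamma B^T\>.
\]
By the implicit function theorem it suffices to find the critical points for $\tau=0$. Then $\Xi$ is unconstrained and has a unique, nondegenerate optimum. After eliminating it we are left with
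\[
F_\eta(\Sigma_0,X)=\log\det\Sigma_0+\log\det(I_m+\eta B\Gamma B^T)\qquad\mbox{on }\cC_r\times\cP_{m,r}.
\]
The equations $\partial_{\Sigma_0}F_\eta=0$ and $\eta^{-1}\partial_XF_\eta=0$ extend smoothly to $\eta=0$, where they read $\partial_{\Sigma_0}\log\det\Sigma_0=0$ and $\partial_X\tr(B\Gamma B^T)=0$. They are solved by $\Sigma_0=I_r$ and any choice of rows $x_l\in\{\pm e_1,\ldots,\pm e_r\}$. At these $(2r)^m$ points the Jacobian is block triangular. It is invertible because $\log\det$ has negative definite Hessian and $\Gamma$ has distinct eigenvalues. So these points continue to nondegenerate critical points of $F_\eta$ for small $\eta>0$. For the last claim take $r=\lfloor n/\log n\rfloor$ and use Theorem~\ref{th:upper}.
\end{proof}

\section{A further example and some questions}\label{sec:further}

\paragraph{A circle of estimates}
So far we have counted finite sets of MLEs. Infinite sets occur as well, and for quite simple data.

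\begin{prop}\label{prop:circle}
Let $n\geq6$ and $S_\delta=\frac38I_3+(\delta^2-\frac18)\one\one^T\in\S^3_+$. For all small $\delta>0$, the set of MLEs in $\cC_n$ for the data $\diag(S_\delta,S_\delta,I_{n-6})$ contains a circle.
\end{prop}
\begin{proof}
By \eqref{eq:split}, appending an identity block to the data appends it to every MLE, so we may assume $n=6$. Let $b_1,b_2,b_3\in\RR^2$ be unit vectors at angles of $120^\circ$. In $\RR^2\times\RR^2\times\RR^2$ consider the vectors $(b_i,0,\delta e_1)$ and $(0,b_i,\delta e_2)$, and let $Z_\delta$ be the model that they define. For $\delta>0$ they form a basis. By \eqref{eq:congruence}, our problem is equivalent to minimizing $\ell=\ell_{\tilde S}$ on $Z_\delta$, where $\tilde S=\diag(\frac14I_4,I_2)$.

On $Z_0$ the leading $4\times4$ block has the form $\Sigma_0=\left[\begin{smallmatrix}I&X\\X^T&I\end{smallmatrix}\right]$, and $\ell_{I/4}(\Sigma_0)=\ell_{I/2}(I-X^TX)$. By \eqref{eq:split}, the minimizers on $Z_0$ are the matrices $\diag(\Sigma_0,I_2)$ with $X^TX=\frac12I_2$. The kernel of the Hessian on $Z_0$ at such a point consists of the directions that change only $X$, by $X$ times a skew-symmetric matrix.

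Take any sequence $\delta\to0$ and minimizers $\Sigma^\delta\in Z_\delta$. It is enough to prove the claim along a subsequence. The six constraints remain independent at $\delta=0$ and $\ell$ has compact sublevel sets, so we may assume that $\Sigma^\delta$ tends to a minimizer $\Sigma^*$ on $Z_0$. Reflecting the second plane in the line through $b_1$ is a symmetry of the problem, so we may also assume that $\Sigma^*$ has $\det X>0$. Let $\rho$ act on $\S^6$ by rotating the first two planes simultaneously through $120^\circ$. It preserves $\ell$ and $Z_\delta$. Since plane rotations commute, it fixes $\Sigma^*$ and every vector in the kernel of the Hessian at $\Sigma^*$.

We claim that $\rho\Sigma^\delta=\Sigma^\delta$ for all but finitely many terms. Otherwise the normalized differences $U_\delta=(\rho\Sigma^\delta-\Sigma^\delta)/\|\rho\Sigma^\delta-\Sigma^\delta\|$ have a limit point $U\neq0$, which is tangent to $Z_0$. Both matrices are critical on the same affine space, so $\<\nabla\ell(\rho\Sigma^\delta)-\nabla\ell(\Sigma^\delta),U_\delta\>=0$. Dividing by $\|\rho\Sigma^\delta-\Sigma^\delta\|$ and passing to the limit gives $\nabla_U\nabla_U\ell(\Sigma^*)=0$. The Hessian on $Z_0$ is positive semidefinite, so $U$ lies in its kernel and $\rho U=U$. But $U+\rho U+\rho^2U=0$ because $\rho^3$ is the identity. This contradicts $U\neq0$.

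In a $\rho$-invariant matrix, the second diagonal block is scalar and the block linking the second and third planes is zero. Rotating the second plane alone, through any angle, therefore keeps $\Sigma^\delta$ in $Z_\delta$ and preserves $\ell$. The block of $\Sigma^\delta$ linking the first two planes is close to $X$ and so is invertible. Hence different angles give different minimizers.
\end{proof}

We do not know whether infinitely many MLEs are possible for some $n<6$. It would also be good to know the smallest $n$ with $\mu(n)>2^{n-1}$.

\paragraph{The exponent}
Does $\log\mu(n)/(n\log n)$ converge, and to which number in $[\frac14,1]$? Compared with Proposition~\ref{prop:manycritical}, the construction in Theorem~\ref{th:lower} loses a factor of two in the exponent twice. It spends two variables on each choice among $r$ options, and it needs $r$ to be at most of order $\sqrt n$. The second loss reflects a restriction that holds at every local minimizer. Suppose that $\Sigma-2S$ is positive definite on a subspace $V$ of dimension $r$. By \eqref{eq:derivatives}, the Hessian is negative on all nonzero $U\in\S^n$ with range in $\Sigma V$. At a local minimizer none of these $U$ can have zero diagonal, so $\binom{r+1}2\leq n$. This is the dimension count behind the rank bound in semidefinite programming \cite{Pat}. It may be a starting point for an upper bound that distinguishes minima from saddle points.

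\paragraph{Statistical relevance}
Exact ties require special data, but nondegenerate maxima survive as local maxima when $S$ is perturbed. Theorem~\ref{th:lower} thus gives an open set of data with at least $n^{n/4-o(n)}$ local maxima. This set has positive probability under any nonsingular centered Gaussian distribution once there are at least $n$ observations. Our data are nearly singular, however, and the proof gives no lower bound on this probability or on the depth of the valleys between the maxima. How many maxima can there be if the condition number of $S$ is bounded independently of $n$?

\end{document}
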